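# The One-Pass Memory–Sample Tradeoff for Planted Word Associations of Any Fixed Order and Moderate PMI

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming methods for *pointwise mutual information* (PMI) usually rest on counting co-occurrences. We ask how many documents an arbitrary one-pass algorithm with $s$ bits of memory needs to detect an association among $r$ words, for fixed $r$. Documents are i.i.d. Words occur independently, with known and possibly very unequal frequencies, except for one hidden $r$-tuple that follows any given joint law. We give an explicit formula for the answer. Our lower bound and algorithm match it up to factors $D^{o(1)}$, where $D$ bounds the vocabulary size and the required stream length, provided every subset of the tuple has PMI at most $o(\log D)$. For three or more rare words, the optimal algorithm can be polynomially better than both counting tuples and storing documents.

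## 1 Introduction

Van Durme and Lall [2009] studied how to maintain top-$k$ PMI lists when co-occurrence counts do not fit in memory. Their lower bound concerns the time needed to keep the lists explicitly on an adversarial stream. It leaves open what limited memory costs on the i.i.d. streams for which they analyze their algorithm, when the data may be represented in any way.

We determine this cost for one association planted among independent words. The association may involve any fixed number of words, of different frequencies, with any joint law of moderate PMI. Two principles emerge, both up to subpolynomial factors. First, combining evidence from different subsets of the hidden tuple does no better than using the best single subset. Second, that subset is best found either by counting, or by choosing a small set of candidates for each of its words and keeping only the documents that meet every candidate set. The second method gives a hierarchy of regimes, in which the required stream length falls as $s^{-2},s^{-3},\dots,s^{-r}$.

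## 2 Problem Definition and Notation

Fix $r$. All implicit constants depend only on $r$. Let $X_1,\dots,X_r$ be disjoint vocabularies of sizes $d_i$. Each word of $X_i$ has frequency $p_i\in[1/d_i,1/2]$, and we put $\ell_i=p_id_i$. A *tuple* is an element of $X_1\times\dots\times X_r$. For $I\subseteq[r]$, write $p_I=\prod_{i\in I}p_i$ and $N_I=\prod_{i\in I}d_i$, and let $N=N_{[r]}$.

A document is an indicator vector $Z$ on the words. Under $P_0$, words occur independently with their frequencies. Under $P_e$, the words of the tuple $e$ instead follow a given law $\nu$ on $\{0,1\}^r$, independently of the other words. The *lift* and the *interaction* of $I$ are

$$\lambda_I=\frac{\nu(\text{all words in }I\text{ occur})}{p_I},\qquad c_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\lambda_J .$$

If $\nu$ preserves word frequencies, $\lg\lambda_I$ is the PMI of $I$. Let $\lambda=\max_I\lambda_I\ge1$. Expanding in orthogonal polynomials gives

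$$\frac{dP_e}{dP_0}=1+\sum_{I\ne\emptyset}w_I(e),\qquad w_I(e)=c_I\prod_{i\in I}\frac{Z(e_i)-p_i}{1-p_i}.\tag{1}$$

From now on $I$ ranges over the nonempty sets with $c_I\neq0$, and we assume there is one. We call $\nu$ *pure* if the only such set is $[r]$.

An algorithm reads i.i.d. documents $Z_1,\dots,Z_T$. Its state $M_t\in\{0,1\}^s$ is an arbitrary, possibly randomized, function of $t$, $M_{t-1}$ and $Z_t$. Its output is computed from $M_T$.

Let $\varepsilon_I=\min(1,|c_I|)$ and $n_I=1/(\varepsilon_I^2p_I)$. For nonempty $J\subseteq I$, let $b_{I,J}$ be the product of the $|J|-1$ smallest of the numbers $\min(\ell_i,\,s\varepsilon_I^2p_J)$, $i\in J$. Define

$$C_I=s\max\Big(1,\ \varepsilon_I^2\max_J b_{I,J}\Big),\qquad \mu_I=\min\Big(1,\frac{C_I}{N_I}\Big),\qquad \boxed{T^*=\min_I\frac{n_I}{\mu_I}.}$$

Informally, testing one candidate takes $n_I$ documents, and $C_I$ candidates can be tested at once. We will show that $T^*$ is the required stream length.

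Finally, let $D=\max(d_1,\dots,d_r,T^*)$ and $\Lambda=c\ln D$, for a large constant $c$. A quantity is *negligible* if it is at most $D^{O(1)}e^{-\Lambda}$, with an exponent independent of $c$. We take $c$ large enough that such quantities are below every fixed power of $1/D$ that we need.

## 3 Motivation

**Event Chains** Chambers and Jurafsky [2008] assemble groups of related verbs from pairwise PMI, and Van de Cruys [2011] studies PMI for larger tuples. In the planted model, $T^*$ says when the smaller tuples are the better evidence. The answer depends on the memory.

**Transaction Streams** Campagna and Pagh [2010] show that, on worst-case streams, finding the most frequent itemset essentially requires keeping all counts or all transactions. They ask for lower bounds in random order. An i.i.d. stream is randomly ordered, so Theorem 1 is a bound of that kind.

**Correlations and Parities** The closest earlier result is due to Dagan and Shamir [2018], following Shamir [2014]. For unbiased bits, they show that counting is optimal for detecting a correlation of any order, even with several passes, if the correlation is polynomially small. They leave the other regimes open. Bounds for sparse parities [Kol *et al.*, 2017; Garg *et al.*, 2018] fix the exponent of the sample size only up to a constant factor. The bounds of Garg *et al.* [2026] for other planted structures are nearly tight at logarithmic memory. Our result is limited to one pass, but covers every memory size, rare words and general joint laws.

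**Borrowed Techniques** Truncating likelihoods along a computation goes back to Raz [2017] and Garg *et al.* [2018]. Pensia *et al.* [2026] propagate a truncated proxy for the likelihood, as we do. Our proxy has several layers and is corrected at all dyadic time scales. Lemma 2 follows the inductive method of Kim and Vu [2000]. Lemma 3 adapts Maurey's sampling method, as used for restricted isometries by Rudelson and Vershynin [2008] and Haviv and Regev [2016]. Our algorithm combines the conditional databases of Han *et al.* [2000] with the grid partition of Afrati and Ullman [2010].

## 4 Lower Bound

A natural approach is to charge each document for the evidence that it leaves in memory. Two informal examples show why more is needed.

**Example 1 (evidence that does not last)**: Let $\nu$ be pure with lift 2. Remembering $s$ words of one long document doubles the likelihood of about $s^r$ tuples, which can be far more than $C_{[r]}$. Most of this evidence must be dropped before it can be confirmed.

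**Example 2 (evidence that does last)**: A linear sketch gains little from each document, but keeps its gains for the whole stream. So we cannot assume that old documents are forgotten.

Our proof keeps separate accounts for these two kinds of evidence.

**Theorem 1:** For every $\eta\in(0,1/2]$ there is a factor $\Xi\le D^{\eta}(\lambda\Lambda)^{O(\log(1/\eta))}$ such that the following hold for every $s$-bit algorithm reading $T$ documents, when $e$ is a uniformly random tuple.

(a) Its advantage in distinguishing $P_e$ from $P_0$ is at most $\Xi\sqrt{T/T^*}$.

(b) Under $P_e$, an output list of $k$ tuples contains $e$ with probability at most $\Xi\,(k/N+T/T^*)$.

If every $|c_I|$ is at most $\Lambda^{-c'}$, for a suitable constant $c'$, we may take $\Xi=\Lambda^{O(1)}$.

In particular, $\Xi=D^{o(1)}$ whenever $\lambda=D^{o(1)}$, and $\Xi=(\log D)^{O(\log\log D)}$ for bounded PMI. Part (b) applies to rank lists however they are represented in memory.

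The proof uses four lemmas. We may fix the algorithm's coins and assume $T\le T^*\le D$. All expectations in this section are under $P_0$. A *tensor* is a real function on tuples, and products of tensors are entrywise. Write $\langle A\rangle$ for the average entry of $A$, and put

$$\|A\|=\langle|A|\rangle,\qquad \mathcal K(\mu)=\{A:\ |A|\le1\text{ entrywise},\ \|A\|\le\mu\}.$$

We use Bernstein's inequality in martingale form [Freedman, 1975]: with increments bounded by 1 and total conditional variance at most $v$, the deviation is $O(\sqrt{vz}+z)$ except with probability $2e^{-z}$. Also, if $U_1,U_2,\ldots\in[0,g]$ are revealed in order, then except with probability $e^{-z}$,

$$\sum_k U_k\le2\sum_k\mathbb E[U_k\mid\text{past}]+gz.\tag{2}$$

This follows from $e^x\le1+2x$ on $[0,1]$ and Markov's inequality.

### 4.1 Thin Tensors

Fix $I$ until the end of Section 4.3, and write $\varepsilon=\varepsilon_I$, $C=C_I$ and $\omega=N_I/N$. The *weight* of a tensor $W\ge0$ is $\omega\sum_eW(e)$. For $i\in I$, call $W$ *$(i,g)$-thin* if

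$$\omega\,p_{I\setminus V}\sum_{e:\,e_V=v}W(e)\le g$$

whenever $i\in V\subseteq I$ and $v$ assigns words to the coordinates in $V$. Put

$$g(m)=\frac{C+C^{1/r}m^{1-1/r}}{\varepsilon^2s}\ \ge1 .$$

**Lemma 1:** Let $0\le W\le1$ have weight at most $m$. The tuples can be partitioned into classes indexed by $i\in I$, so that $W$ restricted to class $i$ is $(i,O(\Lambda)g(m))$-thin.

**Proof of Lemma 1:** Project the weights $\omega W$ onto the coordinates in $I$. Each projected tuple has weight at most 1. Draw a projected tuple $e$ in proportion to its weight, and let $\pi$ denote the marginals of this distribution. For $S\subseteq I$, let $\Phi(S)$ be $p_S$ times the total weight of the projected tuples that agree with $e$ outside $S$. Thus $\Phi(\emptyset)\le1$ and $\Phi(S)\le mp_S$.

Summing over the support shows that

$$\mathbb E\,\frac{\pi(e_V)\,\pi(e_{V'})}{\pi(e_{V\cup V'})\,\pi(e_{V\cap V'})}\le1,\qquad \mathbb E\,\frac{\pi(e_V)}{\pi(e_{V\cup\{i\}})}\le d_i .$$

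By Markov's inequality there is a constant $\kappa\ge1$ such that, with probability at least $1/2$, all $S,S'\subseteq I$ and $i\in S$ satisfy

$$\Phi(S)\Phi(S')\le\kappa\,\Phi(S\cap S')\Phi(S\cup S'),\qquad \Phi(S)\le\kappa\,\ell_i\,\Phi(S\setminus\{i\}).\tag{3}$$

For such an $e$, let $y=\min_{i\in I}\max_{S\not\ni i}\Phi(S)$. We claim that $y=O(g(m))$.

Let $J$ maximize $\Phi$, and put $\alpha=\Phi(J)/y$. If $J=\emptyset$, then $y\le1$. Otherwise each $i\in J$ is avoided by a set $S_i$ with $\Phi(S_i)\ge\Phi(J)/(\kappa\min(\ell_i,\alpha))$. Indeed, we can take either $J\setminus\{i\}$ or the set supplied by the definition of $y$. Intersect $J$ with these sets one at a time. By (3) and the maximality of $J$, step $i$ divides $\Phi$ by at most $\kappa^2\min(\ell_i,\alpha)$. We end at the empty set, so

$$\alpha y=\Phi(J)\le\kappa^{2r}\prod_{i\in J}\min(\ell_i,\alpha).$$

With $\beta=\max(1,\alpha/(s\varepsilon^2p_J))$, this gives $y\le\kappa^{2r}\beta^{r-1}b_{I,J}$, and hence $\varepsilon^2sy\le\kappa^{2r}\beta^{r-1}C$. This proves the claim if $\beta=1$. If $\beta>1$, the bound $\alpha y\le mp_J$ also gives $\varepsilon^2sy\le m/\beta$. Eliminating $\beta$ yields $\varepsilon^2sy\le\kappa^2C^{1/r}m^{1-1/r}$, as claimed.

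Assign each such $e$ to a minimizing $i$. The classes are $(i,O(g(m)))$-thin and contain at least half the weight. Repeat on what remains. After $O(\Lambda)$ rounds the remaining weight is at most 1, and it can join any class. $\square$

We next replace each document by a sparse signed document $\zeta$. For $x\in X_i$, set $\zeta(x)=1$ if $Z(x)=1$. If $Z(x)=0$, use a fresh coin to set $\zeta(x)=-1$ with probability $p_i/(1-p_i)$, and $\zeta(x)=0$ otherwise. The entries of $\zeta$ are independent, and take each value $\pm1$ with probability $p_i$. Moreover,

$$w_I(e)=c_I\,\mathbb E[\chi(e)\mid Z],\qquad\text{where }\chi(e)=\prod_{i\in I}\zeta(e_i).\tag{4}$$

**Lemma 2:** If $W$ is $(i,g)$-thin, then except with negligible probability, every $x\in X_i$ satisfies $\omega\sum_{e:\,e_i=x}W(e)|\chi(e)|\le(2\Lambda)^rg$.

**Proof of Lemma 2:** Take $j\in I\setminus\{i\}$ and multiply $W(e)$ by $|\zeta(e_j)|$. Consider one of the sums defining thinness, with $I\setminus\{j\}$ in place of $I$ and the same $\omega$. It has one independent term for each word of $X_j$. Thinness at $V\cup\{j\}$ bounds each term by $g$, and thinness at $V$ bounds the mean of the sum by $2g$. By (2), all these sums are at most $2\Lambda g$, except with negligible probability. Repeat until only $i$ remains. $\square$

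### 4.2 A Uniform Bound for Each Word

Let $u$ range over an interval of $\tau\le D$ times, and let $A_u\in\mathcal K(1)$ be determined by the documents before time $u$. A *sign tensor* $F$ has entries in $\{0,\pm1\}$. For $i\in I$ and $x\in X_i$, define

$$S_u(x)=\omega\sum_{e:\,e_i=x}(FA_u\chi_u)(e),\qquad \bar S_u(x)=\omega\sum_{e:\,e_i=x}|FA_u\chi_u|(e),\qquad m_x=\omega\sum_{e:\,e_i=x}|F(e)|.$$

Note that $|S_u(x)|\le\bar S_u(x)\le m_x$.

**Lemma 3:** Except with negligible probability, the following hold simultaneously for all $i$, $x$, $F$ and powers of two $y\ge1$.

(a) $\sum_{u:\,\bar S_u(x)\le y}S_u(x)^2\le O(\Lambda^3)\,m_x(\tau p_I+y)$.

(b) If $|F|$ is $(i,g)$-thin and $y>4(2\Lambda)^rg$, then $\sum_{u:\,\bar S_u(x)>y}\bar S_u(x)\le O(\Lambda^3)\,m_x$.

**Proof of Lemma 3:** We may assume $m_x\ge\omega$ and $y\le2N$. Sample $q$ tuples independently and uniformly from those with $e_i=x$ and $F(e)\ne0$. For any fixed input $(A,\zeta)$, the sample averages of $m_xFA\chi$ and $m_x|A\chi|$ are unbiased estimates of $S$ and $\bar S$. Each sampled value has magnitude at most $m_x$ and second moment at most $m_x\bar S$.

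A *test of size $q$* accepts or rejects $(A,\zeta)$ by comparing these estimates with thresholds. It is specified by $q$ signed tuples, the value $m_x$, and at most two powers of two between $D^{-O(1)}$ and $D^{O(1)}$. There are $D^{O(q)}$ such tests. By (2) and a union bound, except with negligible probability every test $\varphi$, of every size $q$, satisfies

$$\sum_u\varphi(A_u,\zeta_u)\le2\sum_u\mathbb E[\varphi(A_u,\zeta_u)\mid\text{past}]+q\Lambda .$$

Fix an outcome for which this holds. Suppose the random test accepts each input having property $\mathcal P$, and rejects each input lacking property $\mathcal P'$, with error probability at most $e^{-\Lambda}$. Averaging over the test gives

$$\#\{u:\mathcal P\text{ holds at }u\}=O\Big(\sum_u\Pr[\mathcal P'\text{ holds at }u\mid\text{past}]+q\Lambda\Big).\tag{5}$$

For (a), let $z$ be a power of two with $\frac12\sqrt{\omega/\tau}\le z\le\min(y,m_x)$. Take $q=\Theta(\Lambda m_xy/z^2)$. Accept if the estimate of $S$ has magnitude at least $z/2$ and the estimate of $\bar S$ is at most $2y$. By Bernstein's inequality, except with probability $e^{-\Lambda}$, both estimates are accurate to within $z/4$ when $\bar S\le4y$, and the second exceeds $2y$ when $\bar S>4y$. So (5) applies with

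$$\mathcal P:\ |S|\ge z\text{ and }\bar S\le y,\qquad \mathcal P':\ |S|\ge z/4 .$$

The variables $\chi(e)$ for distinct $e_I$ are orthogonal, and their coefficients in $S_u(x)$ have magnitude at most 1. Hence $\mathbb E[S_u(x)^2\mid\text{past}]\le2^rp_Im_x$. By Chebyshev's inequality, the count in (5) is $O(m_x(\tau p_I+\Lambda^2y)/z^2)$. Multiply by $4z^2$ and sum over the $O(\Lambda)$ values of $z$. The remaining terms, which have $|S_u(x)|<\sqrt{\omega/\tau}$, contribute at most $\omega\le m_x$.

For (b), let $z$ be a power of two in $[y,m_x]$, and take $q=\Theta(\Lambda m_x/z)$. Accept if the estimate of $\bar S$ is at least $z/2$. Then (5) applies with $\mathcal P:\bar S\ge z$ and $\mathcal P':\bar S\ge z/4$. By Lemma 2, $\mathcal P'$ has negligible conditional probability, so the count is $O(\Lambda^2m_x/z)$. Multiply by $2z$ and sum over $z$. $\square$

### 4.3 What Memory Retains from an Interval

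The next lemma splits the retained evidence into a uniformly small part, a bounded part that is sparser than its source, and a remainder proportional to the elapsed time.

**Lemma 4:** There is a factor $Q=\lambda\Lambda^{O(1)}$ with the following property. Let $\delta,\mu\in(0,1]$ and $B\ge(Q/\delta)^{4r}$. Suppose that the interval above ends at time $t$ and that every $A_u$ lies in $\mathcal K(\mu)$. Then

$$Y:=\mathbb E\Big[\sum_uA_uw_{I,u}\,\Big|\,M_t\Big]=G+H+R,$$

where $G,H,R$ are functions of $M_t$ satisfying

$$|G|\le\delta,\qquad H\in Q\,\mathcal K\big(\mu(\mu_I/\mu)^{1/(2r)}\big),\qquad \mathbb E\|R\|\le B^2\tau/T^* .$$

Moreover, $H=0$ if $\mu\le B\mu_I$ or $Q\varepsilon\le\delta$.

**Proof of Lemma 4:** Put $\rho=\tau/n_I$ and $\gamma=C/N_I$. Note that $|c_I|=O(\lambda\varepsilon)$ and $\mu_I\rho\le\tau/T^*$. We write $\lessapprox$ for an inequality that holds after adding $\lambda$ times a negligible quantity. These errors are absorbed by the final bound on $R$.

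*Two estimates.* Let $F$ be a sign tensor determined by $M_t$, and let $f=\|F\|$. We claim that, for some $Q_0=\lambda\Lambda^{O(1)}$,

$$\mathbb E\langle FY\rangle\lessapprox Q_0\,\mathbb E\Big[\sqrt{f\big(\gamma\rho+\gamma+\gamma^{1/r}f^{1-1/r}\big)}+\varepsilon f\Big],\tag{6}$$

$$\mathbb E\langle FY\rangle\lessapprox Q_0\,\mathbb E\sqrt{f\big(\gamma\rho+\gamma+\gamma^{1/r}\mu^{1-1/r}\big)}.\tag{7}$$

By (4), the left side equals $c_I\mathbb E\langle F\sum_uA_u\chi_u\rangle$. Events of negligible probability can be ignored here, since the inner average has magnitude at most $\tau$.

First fix $F$, $i$ and $y$, and let $m=fN_I$. Call $S_u(x)$ *light* if $\bar S_u(x)\le y$. Condition on the past, on $|\zeta_u|$, and on $\zeta_u$ outside $X_i$. This determines which terms at time $u$ are light and their magnitudes, while their signs remain independent and uniform. So for every real $a$,

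$$\mathbb E\exp\Big(a\sum_{\text{light}}S_u(x)-\frac{a^2}{2}\sum_{\text{light}}S_u(x)^2\Big)\le1 .$$

On the event of Lemma 3, the sum of squares is $O(\Lambda^3)m(\tau p_I+y)$. Optimizing $a$ shows that, outside a further event of probability $2e^{-s-\Lambda}$,

$$\Big|\sum_{\text{light}}S_u(x)\Big|\le\Lambda^{O(1)}\sqrt{sm(\tau p_I+y)}.\tag{8}$$

This probability allows a union bound over the $2^s$ values of $M_t$.

To prove (6), split $F$ into thin parts by Lemma 1, and take $y=\Lambda^{O(1)}g(m)$. For part $i$, bound the light terms by (8) and the other terms by Lemma 3(b).

To prove (7), instead split each $A_u$ by Lemma 1, and take $y=\Lambda^{O(1)}g(\mu N_I)$. These splits are determined by the past and do not involve $F$. By Lemma 2 all terms are light, except with negligible probability. Apply (8) to each of the $|I|$ resulting sequences.

In both cases, multiply by $|c_I|/N_I$ and use $\varepsilon^2s\tau p_I/N_I\le\gamma\rho$ and the definition of $g$. This proves the claim. Set $Q=6Q_0$, enlarging $Q_0$ as needed to absorb the constants below.

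*A trivial case.* Suppose $\mu\le B\mu_I$ and $Q\varepsilon>\delta$. Since $\mathbb E|w_I(e)|=O(\lambda\varepsilon p_I)$, we have

$$\mathbb E\|Y\|=O(\lambda\mu\rho/\varepsilon)\le B^2\tau/T^*,$$

and we take $R=Y$. Assume from now on that we are not in this case.

*Large entries.* Let $z=\max(\delta,Q\varepsilon)$. Let $Y_1$ consist of the entries of $Y$ that exceed $z$ in magnitude. We show that

$$\mathbb E\|Y_1\|\lessapprox B\tau/T^*.\tag{9}$$

Suppose first that $\rho<(\delta/Q)^2$. By Bernstein's inequality, outside an event $\mathcal E$ of negligible probability, every entry of $c_I\sum_uA_u\chi_u$ has magnitude at most $Q_0(\sqrt\rho+\varepsilon)\le z/2$. Therefore $|Y_1|\le O(\lambda\tau)\Pr[\mathcal E\mid M_t]$, and (9) follows.

Otherwise, apply (6) to $F=\operatorname{sign}Y_1$, for which $\langle FY\rangle=\|Y_1\|\ge zf$. Let $f_0=(Q/\delta)^{2r}\gamma(1+\rho)$. If $f\ge f_0$, then $Q_0$ times the square root in (6) is at most $\delta f/4$. If $f<f_0$, it is at most $\delta f_0/4$, by monotonicity. Also $Q_0\varepsilon f\le zf/4$. Rearranging gives $\mathbb E\|Y_1\|\lessapprox f_0/2$.

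A variance calculation also gives $\mathbb E\|Y\|=O(\lambda\sqrt\rho)$, which lets us replace $\gamma$ in this bound by $\mu_I=\min(1,\gamma)$. Since $1+\rho\le2(Q/\delta)^2\rho$, we obtain (9).

If $Q\varepsilon\le\delta$, then $z=\delta$, and we finish by taking $R=Y_1$ and $G=Y-Y_1$.

*Medium entries.* The remaining case has $\mu>B\mu_I$, so $\gamma=\mu_I$. Let $Y_2$ consist of the entries of $Y$ that exceed $\delta$ in magnitude, and put $\mu'=\mu(\gamma/\mu)^{1/(2r)}$. Then

$$\gamma+\gamma^{1/r}\mu^{1-1/r}\le2\mu'(\delta/Q)^2 .$$

Take $F=\operatorname{sign}Y_2$ in the states where $\|Y_2\|>\mu'$, and $F=0$ in the others. When $F\ne0$, the quantity $\langle FY\rangle$ exceeds both $\delta f$ and $\mu'$. Hence $Q_0$ times the square root in (7) is at most $\frac12\langle FY\rangle+Q_0^2\gamma\rho/\delta$. It follows that $\mathbb E\langle FY\rangle\lessapprox B\tau/T^*$.

Set $G=Y-Y_2$. If $F=0$, set $H=Y_2-Y_1$ and $R=Y_1$. Otherwise set $H=0$ and $R=Y_2$. Then $|H|\le Q$ and $\|H\|\le\mu'$, and (9) completes the bound on $R$. $\square$

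### 4.4 Combining the Time Scales

**Proof of Theorem 1:** Let $w_t=\sum_Iw_{I,t}$. Let $L^*_t(e)$ be the likelihood ratio of the state $M_t$ under $P_e$ and $P_0$. Then $L_0^*=1$ and $L_t^*=\mathbb E[(1+w_t)L^*_{t-1}\mid M_t]$. We construct a bounded approximate solution of this recursion. We repeatedly use the Markov property: if $U$ depends only on the first $u$ documents and $u\le t$, then $\mathbb E[\mathbb E[U\mid M_u]\mid M_t]=\mathbb E[U\mid M_t]$.

*Layers.* Given $B\ge D^{\eta/2}$, define

$$\theta_0=1,\qquad \theta_{j+1}=\max\big\{\theta_j(\mu_I/\theta_j)^{1/(2r)}:\ \theta_j>B\mu_I\big\},$$

stopping when this set is empty. For the largest eligible $\mu_I$, each step multiplies $\ln(\theta_j/\mu_I)\le r\ln D$ by $1-1/(2r)$. So that $I$ becomes permanently ineligible within $O(\log(1/\eta))$ steps. There are fewer than $2^r$ sets $I$. The sequence therefore stops by an index $j^*=O(\log(1/\eta))$ that can be chosen independently of $B$. Now set

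$$K_j=2(2^r\Lambda Q)^j,\qquad K=\sum_{j\le j^*}K_j,\qquad \delta=\frac1{2^r\Lambda K},\qquad B=D^{\eta/2}(Q/\delta)^{4r}.$$

We define functions $L_t^{(j)}\in K_j\mathcal K(\theta_j)$ of $M_t$ by induction on $t$. At time 0, layer 0 equals 1 and the other layers vanish. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$. For each $I$ and $j$, apply Lemma 4 on $(t^-,t]$ with $A_u=L^{(j)}_{u-1}/K_j$ and $\mu=\theta_j$. Put

$$L_t^{(0)}=\mathbb E[L^{(0)}_{t^-}\mid M_t]+\sum_{I,j}K_jG_{I,j},\qquad L_t^{(j+1)}=\mathbb E[L^{(j+1)}_{t^-}\mid M_t]+\sum_IK_jH_{I,j}.$$

For the last layer, every $H_{I,j}$ vanishes. Iterating $t\mapsto t^-$ reaches 0 in at most $\Lambda$ steps, and the sets $\mathcal K(\theta)$ are convex. Hence $|L_t^{(0)}-1|\le2^r\Lambda K\delta=1$ and $L_t^{(j+1)}\in2^r\Lambda QK_j\,\mathcal K(\theta_{j+1})$, as the induction requires.

The sum $L_t=\sum_jL_t^{(j)}$ thus satisfies $|L_t|\le K$ and

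$$L_t=\mathbb E\Big[L_{t^-}+\sum_{t^-<u\le t}w_uL_{u-1}\,\Big|\,M_t\Big]-R_t,\qquad \mathbb E\|R_t\|\le\frac{2^rKB^2(t-t^-)}{T^*}.$$

*Total error.* Let $\xi_t=\mathbb E[(1+w_t)L_{t-1}\mid M_t]-L_t$. Telescoping gives $R_t=\mathbb E[\sum_{t^-<u\le t}\xi_u\mid M_t]$. The interval $(t^-,t-1]$ is the disjoint union of the intervals $(v^-,v]$, where $v=t-2^i$ and $2^i<t-t^-$. Therefore $\xi_t=R_t-\sum_v\mathbb E[R_v\mid M_t]$. Each $v$ occurs for only one $t$, and $\sum_{t\le T}(t-t^-)\le\Lambda T$. So

$$\sum_{t\le T}\mathbb E\|\xi_t\|\le\Delta:=2^{r+1}\Lambda KB^2\,T/T^*.$$

The factor $1+w_t$ is nonnegative, has mean 1, and is independent of $M_{t-1}$. The likelihood recursion therefore does not increase $\mathbb E\|\cdot\|$, and $\mathbb E\|L_T^*-L_T\|\le\Delta$.

*Conclusion.* The probability in (b) is $\mathbb E\langle L_T^*\mathbf 1_{\text{list}}\rangle\le Kk/N+\Delta$.

For (a), use $L_T=1+\mathbb E[\sum_{u\le T}(w_uL_{u-1}-\xi_u)\mid M_T]$. The advantage is at most

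$$\mathbb E|\langle L_T^*-1\rangle|\le2\Delta+\sum_I\mathbb E\Big|\sum_{u\le T}\langle w_{I,u}L_{u-1}\rangle\Big|.$$

Each inner sum is a martingale. By orthogonality over $e_I$, each increment has variance $O(K^2\lambda^2/(n_IN_I))=O(K^2\lambda^2/T^*)$. The advantage is thus at most $2\Delta+O(K\lambda\sqrt{T/T^*})$. Substituting the parameters proves (a) and (b).

Finally, suppose every $|c_I|$ is at most $\Lambda^{-c'}$, so that $\lambda=O(1)$. Use layer 0 alone, with $K=2$ and $B=(Q/\delta)^{4r}$. For large $c'$ we have $Q\varepsilon_I\le\delta$, so every $H$ vanishes. The same proof then gives $\Xi=\Lambda^{O(1)}$. $\square$

## 5 Algorithm

The lower bound is matched by a method that uses a single interaction.

**Theorem 2:** Let $I$ attain the minimum defining $T^*$. There is a one-pass algorithm using $\lambda^2\Lambda^{O(1)}s$ bits and $O(\lambda\Lambda T^*)$ documents that, with probability at least $1-1/D$, reports nothing under $P_0$ and reports exactly $e_I$ under $P_e$. For pure $\nu$, it recovers the whole tuple.

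Dividing $s$ by $h\ge1$ multiplies $T^*$ by at most $h^r$. So once $s\ge\lambda^2\Lambda^{O(1)}$, exactly $s$ bits and $(\lambda\Lambda)^{O(1)}T^*$ documents also suffice.

A *candidate* is an element of $\prod_{i\in I}X_i$. We test the candidates in groups, giving each group a fresh batch of $n'=\Theta(\lambda\Lambda n_I)$ documents. We report $v$ if $|\sum_u\chi_u(v)|>n'\varepsilon_Ip_I/2$ over its batch. If $C_I=s$, we use groups of $s$ candidates, with one counter each.

Otherwise the groups are boxes $\prod_{i\in I}U_i$, with $|U_i|\le\lceil a_i/p_i\rceil$ for some numbers $a_i\in[p_i,\ell_i]$. To choose these numbers, define

$$\text{volume}=\frac1{p_I}\prod_ia_i,\qquad \text{cost}=n_I\max\big(1,\max_ia_i\big)\prod_i\min(1,a_i).$$

The ratio of volume to cost is $\varepsilon_I^2$ times the product of all but the largest of the numbers $\max(1,a_i)$. It is nondecreasing in every $a_i$.

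Let $J$ maximize $b_{I,J}$. Since $C_I>s$, we have $s\varepsilon_I^2p_J>1$. Start with $a_i=\min(\ell_i,s\varepsilon_I^2p_J)$ for $i\in J$, and $a_i=p_i$ otherwise. The cost is then at most $s$, and the ratio is $\varepsilon_I^2b_{I,J}$. Increase the $a_i$ continuously until the cost is $s$ or every $a_i$ equals $\ell_i$. The final volume is at least $\min(C_I,N_I)$, so $O(1/\mu_I)$ boxes partition the candidates.

**Algorithm 1** SCAN-BOXES

---

1. **for** each box $\prod_{i\in I}U_i$ **do**
2. &emsp;**for** each of the next $n'$ documents **do**
3. &emsp;&emsp;form the signed document $\zeta$
4. &emsp;&emsp;**if** $\zeta$ has a nonzero entry in every $U_i$ **then** store its nonzero entries in $\bigcup_iU_i$
5. &emsp;report each $v$ in the box with $|\sum_u\chi_u(v)|>n'\varepsilon_Ip_I/2$
6. &emsp;erase the stored documents

---

The algorithm halts if it would exceed its memory allowance.

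### 5.1 Error and Memory Bounds

**Proof of Theorem 2:** A skipped document has $\chi(v)=0$ throughout the box, so all sums are computed exactly. Under $P_e$, the mean of $\chi(e_I)$ is $c_Ip_I/\prod_{i\in I}(1-p_i)$, which has magnitude at least $\varepsilon_Ip_I$. Every other candidate, and every candidate under $P_0$, has an independent factor of mean zero.

By (1), $dP_e/dP_0=O(\lambda)$. Hence $\chi(v)$ has second moment $O(\lambda p_I)$ under either law. By Bernstein's inequality and a union bound, all candidates are classified correctly except with negligible probability. The number of documents is $O(n'/\mu_I)=O(\lambda\Lambda T^*)$.

Counters use $O(\Lambda s)$ bits. For boxes, the expected number of words stored from one document is

$$O(\lambda)\sum_ia_i\prod_{j\ne i}\min(1,a_j)=O(\lambda s/n_I).$$

The cost bound implies $a_i\le s$. So, except with negligible probability, no document contributes more than $O(s+\Lambda)$ words. Apply (2) to the contributions truncated at this value. Except with negligible probability, every batch stores $O(\lambda^2\Lambda s+\Lambda^2)$ words, each taking $O(\Lambda)$ bits. $\square$

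## 6 Examples

We evaluate $T^*$ in three settings with $d_i=d$ and $p_i=p$, ignoring constant factors.

**Pure associations of rare words** For pure $\nu$ with lift 2,

$$C_{[r]}=\max_{1\le j\le r}\ s\min(pd,\,sp^j)^{j-1}.$$

The $j$th term comes from fixing $r-j$ words and storing the documents that contain them. When $s\le d/p$, it is the largest term for $p^{-(2j-2)}\le s\le p^{-2j}$. Table 1 shows the resulting regimes for triples. At $s=d$, counting and storing each use $d^3$ documents, while the optimum is $d^{8/3}$.

Table 1: The tradeoff for a pure triple with lift 2 and $p=d^{-1/3}$.

| Memory | $T^*$ | Method |
|---|---|---|
| $s\le d^{2/3}$ | $d^4/s$ | count triples |
| $d^{2/3}\le s\le d^{4/3}$ | $d^{14/3}/s^2$ | fix one word, and store blocks of the other two vocabularies |
| $d^{4/3}\le s\le d^{5/3}$ | $d^6/s^3$ | store blocks of all three vocabularies |
| $s\ge d^{5/3}$ | $d$ | store everything |

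**An inserted phrase** Let $r=2$, and insert the hidden pair into each document with probability $p^2$. Then $c_{\{1,2\}}\asymp1$ and $c_{\{1\}}=c_{\{2\}}\asymp p$. A single word gives the bound $p^{-3}\max(1,d/s)$, and the pair improves on it only when $s\gg d\min(pd,p^{-1/2})$. Below this threshold, no use of co-occurrences is polynomially better than watching word frequencies. With ample memory, co-occurrences save a factor $1/p$.

**Noisy parities** For $p=1/2$ and a pure interaction of size $\varepsilon$,

$$T^*\asymp\frac1{\varepsilon^2}\max\Big(1,\frac{d^r}{s+(s\varepsilon^2)^r}\Big).$$

For very small $\varepsilon$, this agrees with the bound of Dagan and Shamir [2018]. The intermediate regimes disappear here, because fixing a frequent word filters out only a constant fraction of the documents.

## 7 Conclusions

We determined the one-pass memory–sample tradeoff for detecting one planted association of fixed order among independent words, up to factors $D^{o(1)}$, whenever its lifts are at most $D^{o(1)}$. The answer depends on the joint law only through the magnitudes of its interactions, and the best interaction to use changes with the memory.

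Our bounds do not match when the lifts are polynomial in $D$. They do not address several passes, update time, or dependence among the background words. For laws that are not pure, we recover only the subset that is easiest to detect, and the cost of recovering the remaining words is still to be determined.
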